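# CONVEX SEPARABILITY AND THE WIDTH OF BIAS-TOLERANT NETWORKS ON SPIRALS

Claude

*Autonomous unpublished manuscript*

This paper counts the hidden units that a one-hidden-layer ReLU network needs to tell apart two interlocking planar spirals of $k/2$ turns each. The decision is required to survive every error of a fixed Euclidean size in the vector of biases. If the profile of the spirals has positive curvature and the output weights may differ by a factor $e^b$, where $\log k\le b\le k^{1-\eta}$, the number has exact order $k^3/b^{3/2}$. With larger weights, $O((k\log k)^{3/2})$ units suffice. If the curvature is negative anywhere, the exact order is $k^3$, however large the weights are.

## 1. Introduction

Zaremba and Porada (1994) construct ReLU networks on a curve by working along it from one end to the other. Their hypothesis, *convex separability*, says that the convex hull of each initial arc misses the rest of the curve. A planar spiral is their first example. Each new unit can then be made to vanish on the part already learned, so its weight may be as large as is needed to overrule the earlier units. Sequential learning uses the same device (Marchand *et al.*, 1990).

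Zaremba and Porada propose to handle other curves piece by piece, and they do not estimate the number of units or the size of the weights. Two improvements therefore suggest themselves: removing the hypothesis, and keeping the weights moderate. We show that, for networks which must tolerate errors in their biases, each improvement has a large cost in width, and we determine the cost.

Our test problem is a continuous form of the two-spirals task (Lang and Witbrock, 1988), in which the turns follow a smooth closed curve called the *profile*. Let $n(k,\sigma,b)$ be the least width of a network that solves the task under all bias errors of Euclidean norm at most $\sigma$, with output weights that differ by a factor at most $e^b$. For a fixed profile, fixed $\sigma\in(0,1]$ and fixed $\eta>0$, we prove

$$
n(k,\sigma,b)\asymp
\begin{cases}
k^3\,b^{-3/2} & \text{if the curvature is positive and } \log k\le b\le k^{1-\eta},\\[2pt]
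k^3 & \text{if the curvature is negative somewhere and } C\le b\le\infty .
\end{cases}
$$

The spirals are convexly separable in the first case and not in the second. In the first case, $b=k/\log k$ brings the width down to $O((k\log k)^{3/2})$. A $C^1$-small dent in a circular profile thus raises the exponent from at most $3/2$ to $3$. The theorems also give the dependence on $\sigma$.

The tolerance $\sigma$ is a margin measured in the hidden layer, of the kind studied by Elsayed *et al.* (2018) and Wei and Ma (2020). The earlier lower bounds known to us are of three types.

- Counting linear pieces along a ray gives only $n\ge k-O(1)$.
- Dimension arguments concern the worst member of a function class (see Siegel, 2023). Bounds for particular oscillating radial functions concern approximation of their values in high dimension (Eldan and Shamir, 2016; Safran *et al.*, 2019).
- Correlation arguments compare the sum of the weights with the size of the output (Hajnal *et al.*, 1993; Kůrková, 2018; for ReLU units see also Ongie *et al.*, 2020). Applied directly, they lose a factor exponential in $b$.

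Our lower bounds start from the correlation argument and use the geometry of the curve to reduce this loss to $b^{3/2}$, or to remove it. A precedent on the Boolean cube is the trade-off between degree and weight found by Beigel (1994). Our upper bounds combine the Radon transform (Carroll and Dickinson, 1989), the decomposition into narrow sectors of Seeger *et al.* (1991), and Maurey's sampling argument (see Barron, 1993).

## 2. Architecture and Input Curves

A network of width $n$ computes

$$
F(x)=A(x)+\sum_{i=1}^n a_i\,\phi(\ell_i(x)),\qquad \ell_i(x)=m_i\cdot x-\beta_i,\qquad x\in\mathbb R^2,
$$

where $\phi(s)=\max(s,0)$, $|m_i|=1$ and $a_i\ne0$. The affine term $A$ is allowed in the lower bounds and is zero in the constructions. Unit $i$ is *active* where $\ell_i>0$, and $\{\ell_i=0\}$ is its *break line*. The *weight range* is $\log(\max|a_i|/\min|a_i|)$.

A profile is a curve $\gamma(\theta)=\rho(\theta)(\cos\theta,\sin\theta)$, where $\rho$ is positive, $2\pi$-periodic and $C^\infty$. The input set $X$ consists of the two arms

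$$
x_+(s)=s\,\gamma(\pi s),\qquad x_-(s)=s\,\gamma(\pi s+\pi),\qquad k\le s\le 2k,
$$

and the target is $f=\pm1$ on $x_\pm$. Write points as $x=r\gamma(\theta)$, $r>0$, and put $t=r-\theta/\pi$, which is defined modulo $2$. Then $X$ is the part of the annulus $k\le r\le2k$ where $t$ is an integer, and $f=\cos\pi t$ on $X$.

If $\gamma$ is convex, then $r$ is a convex function that increases along each arm, so the arms are convexly separable. If the curvature is negative at $\gamma(\theta)$, this point is interior to the convex hull of $\gamma$. For large $k$ each arm then enters the hull of its previous turn.

We say that $F$ has *tolerance* $\sigma$ if $fF>0$ on $X$, and this remains true when $\beta$ is replaced by any $\beta'$ with $\sum_i(\beta_i'-\beta_i)^2\le\sigma^2$. This asks less than tolerating an error $\sigma$ in every bias at once. We write $n(k,\sigma,b)$ for the least width of a network with tolerance $\sigma$ and weight range at most $b$.

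Call unit $i$ *opposed* at $x\in X$ if $f(x)a_i<0$. Tolerance $\sigma$ implies

$$
|F(x)|\ge\sigma\Big(\sum_{i\text{ active and opposed at }x}a_i^2\Big)^{1/2}, \tag{1}
$$

$$
|F(x)|\ge\tfrac12\sigma|a_i|\quad\text{if } i \text{ is opposed at } x \text{ and } \ell_i(x)\ge-\sigma/2. \tag{2}
$$

For (1), lower the biases of the units in the sum in proportion to $|a_i|$. For (2), lower the single bias $\beta_i$ by $\sigma$.

We shall use coordinates adapted to a direction $\theta_0$. If $x=Y\gamma(\theta_0)+U\gamma'(\theta_0)$ with $Y>0$ and $z=U/Y$ small, homogeneity and Taylor's formula give

$$
r=Y+\frac{U^2}{Y}\Psi(z),\qquad \theta=\theta_0+z\,\Theta(z). \tag{3}
$$

Here $\Psi$ and $\Theta$ are smooth, uniformly in $\theta_0$, and $\Psi(0)$ has the sign of the curvature at $\theta_0$.

Throughout, $0<\sigma\le1$ and $k$ is sufficiently large. The positive constants $c,C$ and the threshold for $k$ depend only on $\gamma$, and also on $\eta$ in Theorem 2.

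## 3. Integral Representation with Growing Weights

We first build a continuum of hidden units whose output has the sign of $f$. Let $h\le k/10$ be large. Choose a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_j\chi(\cdot-j)=1$, and put $\Delta=2\pi/\lceil\sqrt k\rceil$. A *cell* $B$ is a pair consisting of a radius $R_B\in h\mathbb Z\cap[k-h,2k+h]$ and an angle $\theta_B\in\Delta\mathbb Z$ modulo $2\pi$. There are $O(k^{3/2}/h)$ cells, and the functions

$$
\psi_B=\chi\Big(\frac{r-R_B}{h}\Big)\chi\Big(\frac{\theta-\theta_B}{\Delta}\Big)
$$

sum to one on the annulus.

Fix $B$ and write $x=(R_B+y)\gamma(\theta_B)+\sqrt k\,u\,\gamma'(\theta_B)$. By (3),

$$
f_B:=\psi_Be^{i\pi t}=e^{i\pi y}\,\Omega(u,y/h),
$$

where the support and each derivative of $\Omega$ are bounded independently of $B,h,k$. For $|s|\le\sqrt h$ define

$$
g_s(p)=\frac1{2\pi i}\frac{d}{dp}\int f_B(u,p+su)\,du .
$$

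This function vanishes for $|p|>Ch$. Two integrations by parts against $e^{i\pi su}$ show that $g_s,g_s',g_s''$ are $O((1+s^2)^{-1})$. Since $\hat g_s(\omega)=\omega\hat f_B(-s\omega,\omega)/2\pi$, we have

$$
\int_{-\sqrt h}^{\sqrt h}g_s(y-su)\,ds=\frac1{4\pi^2}\iint_{|\xi|\le\sqrt h|\omega|}\operatorname{sgn}(\omega)\,\hat f_B(\xi,\omega)\,e^{i(\xi u+\omega y)}\,d\xi\,d\omega .
$$

Now $\hat f_B(\xi,\omega)=h\hat\Omega(\xi,h(\omega-\pi))$, and $\hat\Omega$ decreases rapidly. The right side therefore differs from $f_B$ by $O(1/h)$, uniformly in the plane. Denote its real part by $G_B$.

To express $G_B$ by hidden units, split $\operatorname{Re}g_s$ into the pieces $g_{s,j}=\chi(\cdot-j)\operatorname{Re}g_s$. For $|q-j|\le1$ put

$$
T_{j,q}(p)=\phi(p-q)-\tfrac{2+j-q}{4}\,\phi(p-j+2)-\tfrac{2-j+q}{4}\,\phi(p-j-2).
$$

This function is bounded by $1$ and vanishes outside $[j-2,j+2]$. Since $g_{s,j}''$ is orthogonal to affine functions, $g_{s,j}=\int g''_{s,j}(q)T_{j,q}\,dq$.

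Call $T(x)=T_{j,q}(y-su)$ a *tent* of $B$. It consists of three units with weights of modulus between $c$ and $C$. We have obtained $G_B=\int T\,d\mu_B$ for a signed measure $\mu_B$ on tents, and for all $x$,

$$
|G_B(x)-\psi_B(x)\cos\pi t|\le C/h,\qquad \|\mu_B\|\le Ch,\qquad \int T(x)^2\,d|\mu_B|\le C. \tag{4}
$$

The last bound holds because, for each $s$, at most five values of $j$ contribute.

Suppose that the curvature is positive, and put $\Lambda_B=e^{R_B/h}$ and $\Lambda(x)=e^{r(x)/h}$. Let $x$ lie in the annulus, at angular distance $d$ from $\theta_B$. Positive curvature gives $R_B+y\le r(x)(1-cd^2)$. Also $|su|\le C\sqrt{hk}\,d$. If some unit of a tent of $B$ has $\ell(x)>-2$, then $y-su\ge-Ch$, and hence

$$
r(x)-R_B\ge c_1kd^2-C_1h \tag{5}
$$

for suitable constants $c_1,C_1$. Increasing $C_1$, we may assume that (5) also holds whenever $\psi_B(x)\neq0$.

Call $B$ *visible* from $x$ if (5) holds. For each integer $j$, at most $C\sqrt{h(1+|j|)}$ visible cells have $jh\le r(x)-R_B<(j+1)h$. Summing over $j\ge-C$ gives

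$$
\max_{B\text{ visible}}\Lambda_B\le C\Lambda(x),\qquad \sum_{B\text{ visible}}\Lambda_B^{\,q}\le C\sqrt h\,\Lambda(x)^q\quad(q=1,2). \tag{6}
$$

For an arbitrary profile we instead take $h=k/10$ and $\Lambda_B=\Lambda(x)=1$, and declare every cell visible. Then (6) holds again.

In both cases, (4) and (6) show that $G=\sum_B\Lambda_BG_B$ satisfies

$$
f(x)G(x)\ge\sum_B\Lambda_B\psi_B(x)-Ch^{-1/2}\Lambda(x)\ge c_2\Lambda(x),\qquad x\in X. \tag{7}
$$

**Theorem 1.** *(a) If the profile has positive curvature and $\log k\le b\le\sigma^2k/\log k$, then*

$$
n(k,\sigma,b)\le C\sigma^2k^3b^{-3/2}.
$$

*(b) For every profile, $n(k,\sigma,C)\le C\sigma^2k^3$ whenever $\sigma^2\ge(\log k)/k$.*

In part (a), the units of a cell vanish on the convex set $\{r\le R_B-Ch\}$. The network thus follows the rule of Zaremba and Porada, applied to blocks of about $h$ turns. Taking $\sigma=1$ and $b=k/\log k$ gives width $O((k\log k)^{3/2})$.

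*Proof of Theorem 1.* Take $h=2k/b$ in (a) and $h=k/10$ in (b), so that $\sigma^2h\ge(\log k)/10$. Let $K$ be a large constant, and put

$$
n_0=\lceil K\sigma^2(kh)^{3/2}\rceil,\qquad W=\sum_B\|\mu_B\|\le Ck^{3/2},\qquad \varepsilon=\frac W{n_0}\le\frac{C}{K\sigma^2h^{3/2}}.
$$

Draw $n_0$ pairs $(B,T)$ independently according to the measures $|\mu_B|/W$. Let $F$ be the sum of the terms $\pm\varepsilon\Lambda_BT$, with the sign of $\mu_B$ at $T$. Then $\mathbb EF=G$ and the width is $3n_0$. The weight range is at most $k/h+C$, which is at most $b$ in (a) and bounded in (b).

Fix $x\in X$. By (4) and (6), the terms of $F(x)$ are bounded by $C\varepsilon\Lambda(x)$, and their variances sum to at most $C\varepsilon\sqrt h\,\Lambda(x)^2$. Put $V(x)=\sum_{\ell_i(x)>-2}a_i^2$. Each draw contributes at most $C\varepsilon^2\Lambda(x)^2$ to $V(x)$, and $\mathbb EV(x)\le C\varepsilon h^{3/2}\Lambda(x)^2$. By Bernstein's inequality and (7),

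$$
f(x)F(x)\ge\tfrac12c_2\Lambda(x),\qquad V(x)\le\frac{C\Lambda(x)^2}{K\sigma^2}, \tag{8}
$$

except with probability $3\exp(-cK\sigma^2h)$. For large $K$, some outcome therefore satisfies (8) on a $k^{-4}$-net of $X$ with $O(k^6)$ points.

Moving from a net point $x$ by at most $k^{-4}$ changes the vector $(\ell_i)$ by at most $\sqrt{3n_0}\,k^{-4}\le\sigma$ in Euclidean norm. Together with an admissible bias error, the change is at most $2\sigma\le2$. It alters the output by at most

$$
2\sigma\sqrt{V(x)}\le CK^{-1/2}\Lambda(x)<\tfrac12c_2\Lambda(x).
$$

Hence $F$ has tolerance $\sigma$. ■

## 4. Geometrical Method for Lower Bounds

We test a network on small parallelograms, called *windows*. Let $\theta_0$ range over a fixed compact set on which the curvature does not vanish. Let $1.1k\le R\le1.9k$, and let $h=\delta k$, with $\delta$ small and $h$ large. The window centred at $R\gamma(\theta_0)$ is

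$$
x=(R+hv)\gamma(\theta_0)+\sqrt{hk}\,u\,\gamma'(\theta_0),\qquad |u|,|v|\le1 .
$$

By (3), a continuous branch of $t$ on the window has the form

$$
t=\text{const}+h\Phi(u,v),\qquad \Phi=v+\kappa u^2+O(\sqrt\delta),\qquad c\le|\kappa|\le C. \tag{9}
$$

The error bound holds for derivatives of any fixed order.

Let $\nu$ be the measure $\sum_j(-1)^j\,\boldsymbol\delta(t-j)\,du\,dv$, where $\boldsymbol\delta$ is the Dirac distribution. It is carried by $X$ and has the sign of $f$.

A line $v=p+su$ with $|s|\le S$ is called *flat*, and every other line is called *steep*. A unit is flat or steep according to its break line. We fix the constant $S$ so large that the derivative of $\Phi$ along any steep line is bounded away from zero in the window.

By Fubini's theorem, $\nu$ decomposes along any parallel family of steep lines. On each line it gives point masses of alternating sign, whose sizes and spacings are of order $1/h$. Let $M\ge3$ be a fixed integer, and let $g$ be a function on such a line, supported in the window, with $g^{(M-1)}$ Lipschitz. Then

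$$
\Big|\int_{\text{line}}g\,d\nu\Big|\le Ch^{-M}\sum_{j=0}^M\int|g^{(j)}|. \tag{10}
$$

To see this, use $t$ as the variable. The left side becomes $|\sum_j(-1)^j\tilde g(j)|$, where $\tilde g=g/|t'|$ and $t'$ is the derivative of $t$ along the line. Summing by parts $M$ times bounds it by $\int|d^M\tilde g/dt^M|\,dt$, and (9) gives (10).

We use two test weights:

$$
w_\square=(1-u^2)_+^M(1-v^2)_+^M,\qquad w_\circ=(1-u^2-v^2)_+^M .
$$

For either choice of $w$, put

$$
J=\int w|F|\,d|\nu|,\qquad K_i=\Big|\int w\,\phi(\ell_i)\,d\nu\Big|+h^{-M}\int w\,\phi(\ell_i)\,d|\nu| .
$$

A unit *crosses* the window if its break line meets $\{w>0\}$. For such a unit, $|\ell_i|\le Ck$ on the window.

**Lemma 1.** *If $fF>0$ on $X$, then*

$$
0<J\le C\sum_{i\text{ crossing}}|a_i|K_i .
$$

*Moreover, $K_i\le Ch^{-3/2}$ for every flat crossing unit.*

*Proof.* On the support of $w$, we have $F=L+\sum_{\text{crossing}}a_i\phi(\ell_i)$ with $L$ affine. Apply (10) on the lines $u=\text{const}$. Since $|\nu|$ approximates Lebesgue measure for large $h$, we obtain

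$$
\Big|\int wL\,d\nu\Big|\le Ch^{-M}\sup_{\text{window}}|L|\le Ch^{-M}\int w|L|\,d|\nu|\le Ch^{-M}J+C\sum_{\text{crossing}}|a_i|K_i .
$$

The sign condition gives $J=\int wF\,d\nu>0$, and the first assertion follows.

A flat crossing unit has $\ell_i=\lambda(v-p-su)$, with $|\lambda|\le Ch$ and $|p|\le1+S$. The second term of $K_i$ is thus $O(h^{-2})$.

For the first term, fix $u$ and regard $g=w\phi(\ell_i)/(h\Phi_v)$ as a function of $t$. Let $E$ be the $2$-periodic function of mean zero with $E''=\sum_j(-1)^j\boldsymbol\delta(\cdot-j)$. The integral over $v$ is $\sum_j(-1)^jg(j)=\int E\,dg'$.

Let $t_*(u)$ be the value of $t$ on the break line. There $g'$ jumps by $D(u)=|\lambda|w/(h\Phi_v)^2$; we set $D(u)=0$ when the line is outside the window. Elsewhere $g^{(j)}=O(h^{-j})$ for $j\le3$, and the support of $g$ has length $O(h)$. So the regular part of $g''$ has total variation $O(h^{-2})$. As $E$ has a bounded primitive,

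$$
\int w\,\phi(\ell_i)\,d\nu=\int D(u)E(t_*(u))\,du+O(h^{-2}).
$$

The supremum and the total variation of $D$ are $O(1/h)$. By (9), $|t_*''|\ge ch$ when $\delta$ is small.

Van der Corput's lemma (Stein, 1993, Ch. VIII, §1.2) states that $|\int De^{i\varphi}|\le C\tau^{-1/2}(\sup|D|+\int|D'|)$ on an interval where $|\varphi''|\ge\tau$. The Fourier series of $E$ converges absolutely and has no constant term. Applying the lemma to each term gives the bound $Ch^{-3/2}$. ■

It remains to control the steep units, whose weights may be very large. We do this first when the weight range is restricted.

**Theorem 2.** *For every profile and every $\eta\in(0,1)$, if $\log k\le b\le k^{1-\eta}$, then*

$$
n(k,\sigma,b)\ge c\,\sigma^2k^3b^{-3/2}.
$$

This matches Theorem 1(a) up to a constant wherever both apply. At fixed tolerance, a network of width $k^{3/2+\epsilon}$, with $0<\epsilon<3/2$, must have two weights in a ratio of at least $\exp(c'k^{1-2\epsilon/3})$, where $c'>0$ is independent of $k$.

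*Proof of Theorem 2.* Let $F$ have tolerance $\sigma$ and weight range at most $b$. We may assume that $n\le\sigma^2k^3$ and $1\le|a_i|\le e^b$. Take $\delta=1/b$, so that $h\ge k^\eta$. Use $w=w_\square$ with $M=\lceil3/\eta\rceil$.

*Choice of windows.* Fix a short arc of the profile on which the curvature is positive. Choose at least $c\sqrt b$ angles $\theta_0$ in it, at spacing $\sqrt\delta$. Each angle determines a strip of points

$$
x(u,y)=y\gamma(\theta_0)+\sqrt{hk}\,u\,\gamma'(\theta_0),\qquad |u|\le1 .
$$

Put $H=2S+2$, and place at least $cb$ windows in each strip, with radii $R$ at spacing $2Hh$.

A flat line makes an angle $O(\sqrt\delta)$ with $\gamma'(\theta_0)$, so each unit is flat in only $O(1)$ strips. In each of these it crosses at most one window. If $n_W$ denotes the number of flat units crossing a window $W$, it follows that

$$
\sum_Wn_W\le Cn. \tag{11}
$$

Fix a strip. Call unit $i$ *rising* if $m_i\cdot\gamma(\theta_0)\ge0$, and *falling* otherwise. Define

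$$
P(y)=\int_{-1}^1(1-u^2)^M\Big(\sum_{i\text{ rising, active at }x(u,y)}a_i^2\Big)^{1/2}du,
$$

and define $Q(y)$ in the same way with the falling units. Then $P$ is nondecreasing and $Q$ is nonincreasing. Both lie between $0$ and $2\sqrt n\,e^b\le e^{3b}$.

Thus $\log(1+P)$ and $\log(1+Q)$ have total variation $O(b)$. Writing $y^\pm=R\pm Hh$, we conclude that at least half of the windows in the strip satisfy

$$
\Gamma:=1+P(y^+)+Q(y^-)\le C\big(1+P(y^-)+Q(y^+)\big). \tag{12}
$$

We show that each of these windows has $n_W\ge c\sigma^2h^3$.

*Lower estimate of $J$.* Fix $u$. A rising unit that is active at $x(u,y^-)$ is active for all $|v|\le1$. On this segment, each of the two labels carries mass at least $c$ for the weight $(1-v^2)^M$. Apply (1) to the positive weights at points labelled $-1$, and to the negative weights at points labelled $+1$. Integrating in $u$ gives $J\ge c\sigma P(y^-)$. In the same way, $J\ge c\sigma Q(y^+)$.

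Next, $F$ changes sign repeatedly on the segment $|v|\le1/2$, so it is not affine there and some unit is active at one of its points. This unit stays active on $[1/2,1]$ or on $[-1,-1/2]$, and its weight has modulus at least $1$. Hence (1) also gives $J\ge c\sigma$. By (12),

$$
J\ge c\sigma\Gamma. \tag{13}
$$

*Upper estimate of $J$.* For a rising unit, let $\pi_i$ be the integral of $(1-u^2)^M$ over those $u\in[-1,1]$ for which it is active at $x(u,y^+)$. For a falling unit use $y^-$ instead. By the Cauchy–Schwarz inequality, every set $I$ of units satisfies

$$
\sum_{i\in I}|a_i|\pi_i\le\sqrt{|I|}\;\Gamma. \tag{14}
$$

The break line of a flat crossing unit stays in $|v|<H$ for $|u|\le1$. Such a unit therefore has $\pi_i\ge c$.

For a steep crossing unit we may write, after reflecting $u$ if necessary,

$$
\ell_i=\lambda(u-\tau v-p),\qquad \lambda>0,\quad |\tau|\le1/S.
$$

Put $z=1+|\tau|-p$. The active part of the window lies in $1-u\le z$. It is covered by the lines $u=q+\tau v$ with $p<q\le p+z$. Along each of them, $\phi(\ell_i)$ is constant, and the derivatives of $w_\square$ up to order $M$ are $O((z+|\tau|)^M)$. By (10) and a direct estimate of the second term of $K_i$,

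$$
K_i\le Ckh^{-M}(z+|\tau|)^{M+1}.
$$

At the height used to define $\pi_i$, the unit is active for $u>p-H|\tau|$, and in particular for $u>1-z-|\tau|$. Thus $\pi_i\ge c(z+|\tau|)^{M+1}$, and so $K_i\le Ckh^{-M}\pi_i$.

Lemma 1 and (14) now give

$$
J\le C\Gamma\big(h^{-3/2}\sqrt{n_W}+kh^{-M}\sqrt n\big).
$$

The last term in the bracket is at most $\sigma k^{-1/2}$. Comparison with (13) yields $n_W\ge c\sigma^2h^3$. There are at least $cb^{3/2}$ such windows, so (11) gives $n\ge c\sigma^2(k/b)^3b^{3/2}$. ■

For a profile that is not convex, the restriction on the weights can be dropped.

**Theorem 3.** *If the curvature of the profile is negative at some point and $\sigma\ge k^{-1/2}$, then*

$$
n(k,\sigma,\infty)\ge c\,\sigma^2k^3.
$$

By Theorem 1(b), this order is attained with a bounded weight range when $\sigma^2\ge(\log k)/k$. The proof shows that the output of a narrower network would have to grow from each window towards one side of the tangent line there. On a convex profile it can always grow outwards. On any other profile, there are two windows each of which would need a larger output than the other.

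*Proof of Theorem 3.* Let $F$ have tolerance $\sigma$. We may assume that $n\le k^3$. Use $w=w_\circ$ with $M=28$, and let $\delta$ be a small constant, to be fixed below in terms of $\gamma$.

*Steep units are negligible.* In the coordinates $(u,v)$, a steep crossing unit is active on a cap of the unit disc, of some depth $z\in(0,2)$. On a chord of the cap parallel to the break line, $w_\circ=(l^2-s^2)^M$. Here $s$ is arc length from the midpoint and $l\le\sqrt{2z}$ is the half-length. By (10) and a direct estimate of the second term of $K_i$,

$$
K_i\le Ckh^{-M}z^{M/2}.
$$

Put $Z=\max(z,c_3k^{-3/2})$. The gradient of $\ell_i$ in $(u,v)$ is $O(k)$, and $\sigma\ge k^{-1/2}$. So, for a small constant $c_3$, we have $\ell_i\ge-\sigma/2$ on the parallel cap of depth $Z$.

Consider the chords at depths between $Z/4$ and $Z/2$. On their middle halves $w_\circ\ge cZ^M$, and each middle half meets $X$ at least $ch\sqrt Z\ge ck^{1/4}$ times. The unit is opposed at every second meeting point. By (2),

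$$
J\ge c\sigma|a_i|Z^{M+3/2}.
$$

Consequently,

$$
|a_i|K_i\le C\sigma^{-1}kZ^{-3/2}(h\sqrt Z)^{-M}J\le Ck^{15/4-M/4}J=Ck^{-13/4}J .
$$

The sum over all steep units is $O(k^{-1/4})J$, which can be absorbed into the left side in Lemma 1.

*Each window selects a side.* Divide the flat crossing units into rising and falling ones, as before. Let $I_W$ be the class with the larger sum of squared weights, and put $E_W=(\sum_{i\in I_W}a_i^2)^{1/2}$. Writing $J_W$ for the value of $J$ in the window $W$, Lemma 1 gives

$$
0<J_W\le Ck^{-3/2}\sqrt n\,E_W. \tag{15}
$$

Consider the line through the centre of $W$ with direction $\gamma'(\theta_0)$. Its *inner* side is the open half-plane containing the origin, and its *outer* side is the other one. We say that $W$ selects the outer side if the units of $I_W$ are rising, and the inner side otherwise.

After scaling the plane by $1/k$, a window has diameter $O(\sqrt\delta)$, and its flat lines have directions within $O(\sqrt\delta)$ of $\gamma'(\theta_0)$. Fix finitely many scaled centres, and then take $\delta$ small. If the centre of $W'$ lies on the side selected by $W$, all units of $I_W$ are active throughout $W'$. Applying (1) to both labels gives $J_{W'}\ge c\sigma E_W$. By (15),

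$$
J_W\le C\sigma^{-1}k^{-3/2}\sqrt n\;J_{W'}. \tag{16}
$$

If each of two windows has its centre on the side selected by the other, then (16) holds in both directions and $n\ge c\sigma^2k^3$. It remains to force such a pair.

*Four centres suffice.* The curvature takes both signs. Hence there is an interval $[\alpha,\alpha']$, possibly a single point, on which it vanishes, such that points of negative curvature accumulate at $\alpha$ and points of positive curvature accumulate at $\alpha'$. The tangent to $\gamma$ is the same line $\{l_0=1\}$ at all points of this interval, where $l_0$ is a linear functional.

Choose distinct points $p_1,p_2$ on a short arc of positive curvature of the curve $1.2\gamma$, near the angle $\alpha'$. Choose distinct points $q_1,q_2$ on a short arc of negative curvature of $1.8\gamma$, near the angle $\alpha$. The tangents at these points are close to $\{l_0=1.2\}$ and $\{l_0=1.8\}$, respectively. Therefore:

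i) each of $p_1,p_2$ lies on the inner side of the tangent at the other;

ii) each of $q_1,q_2$ lies on the outer side of the tangent at the other;

iii) each $q_j$ lies on the outer side of the tangent at each $p_i$, and each $p_i$ lies on the inner side of the tangent at each $q_j$.

Take windows centred at $kp_1,kp_2,kq_1,kq_2$. If the first two both select the inner side, i) gives the required pair. If the last two both select the outer side, ii) gives it. Otherwise some $kp_i$ selects the outer side and some $kq_j$ selects the inner side, and iii) gives it. ■

## 5. Conclusions

For networks with a fixed bias tolerance, neither the convexity hypothesis nor the freedom to use large weights can be given up without cost. On spirals whose profile has positive curvature, outward growth of the weights reduces the width from order $k^3$ to $O((k\log k)^{3/2})$. For $\log k\le b\le k^{1-\eta}$, a weight range $b$ saves a factor of exact order $b^{3/2}$. One concave arc in the profile removes the saving for every choice of weights and every learning method.

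The lower bounds depend on the tolerance, and they say nothing about networks whose biases are exact. We have also not proved a lower bound of order $k^3b^{-3/2}$ beyond $b=k^{1-\eta}$, or a matching upper bound for convex profiles whose curvature vanishes somewhere.
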